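# Sequential fixed-width confidence bands: the optimal sample size at a smooth density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band of half-width $\varepsilon$ for a density on $[0,1]$ is required to have coverage at least $1-\alpha$ for all densities whose $k$th derivative is bounded by a given constant $L$ near the interval. This paper constructs a stopping rule that meets the requirement for every $\varepsilon$ in an explicit range. At each such density with $2k+1$ continuous derivatives, the sample size divided by $\varepsilon^{-2-1/k}\log\varepsilon^{-1}$ converges as $\varepsilon\to0$. No rule meeting the requirement can fall below the limit by a fixed amount with probability more than $\alpha+o(1)$. The limit is given by an extremal problem involving the density and its $k$th derivative. It is at most a quarter of the fixed-sample minimax constant and can be an arbitrarily small fraction of it.

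*Key words and phrases.* Density estimation, confidence band, stopping rule, asymptotic efficiency, higher criticism, optimal recovery.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from an unknown density $f$ on the line, and write $\|g\|=\sup_{0\le x\le1}|g(x)|$. Given $\varepsilon>0$ and $0<\alpha<1$, we want to sample until we can name a function $\hat f$ with $\|\hat f-f\|\le\varepsilon$ at confidence level $1-\alpha$. The problem at a single point was treated by Carroll (1976) and Stute (1983). For the whole interval, Martinsek (1993) gave a two-stage solution, and Xu and Martinsek (1995) gave a fully sequential one built on the limit theorem of Bickel and Rosenblatt (1973).

Xu and Martinsek take $f$ positive with a bounded second derivative, and use a kernel estimate with bandwidth $n^{-\delta}$, $1/5<\delta<1/2$. By their Theorem 1, a variable-width band of half-width at most $\varepsilon$ has limiting coverage $1-\alpha$ at each such $f$. The fixed-width band therefore has limiting coverage at least $1-\alpha$. By their Lemma 5, the sample size is of exact order $(\varepsilon^{-2}\log\varepsilon^{-1})^{1/(1-\delta)}$. Our aim is to guarantee the coverage without passing to a limit, and to find how many observations this really takes.

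Fix an integer $k\ge1$, a constant $L>0$ and a compact interval $U$ containing $[0,1]$ in its interior. The case studied by Xu and Martinsek is $k=2$. We use two conditions:

(A.1) on $U$, the derivative $f^{(k-1)}$ exists and is Lipschitz with constant $L$;

(A.2) on $U$, $f$ has $2k+1$ continuous derivatives.

Let $\mathcal F$ be the class of densities satisfying (A.1). A procedure consists of a stopping time $\tau$, possibly randomized, and an estimate $\hat f$ based on the data up to time $\tau$. It is *honest* if
$$P_f\{\tau<\infty,\ \|\hat f-f\|\le\varepsilon\}\ge1-\alpha\qquad\text{for all }f\in\mathcal F .$$
Condition (A.2) will be needed for efficiency only. Put
$$h=(\varepsilon/L)^{1/k},\qquad \ell=\log(1/h),\qquad \nu=\frac{2\ell}{\varepsilon^2h}.$$
For $k=2$, $\nu=L^{1/2}\varepsilon^{-5/2}\log(L/\varepsilon)$. For $|c|\le1$, let $\Sigma_c$ be the set of $\gamma\in L^2(\mathbb R)$ such that $\gamma^{(k-1)}$ is Lipschitz and $|\gamma^{(k)}+c|\le1$ a.e. Let
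$$\Gamma=\inf\{\|\psi\|_2:\ \psi\in\Sigma_0,\ \psi(0)\ge1\}.$$

The sharpest earlier benchmark concerns samples of fixed size. Following Korostelev (1993) and Donoho (1994), Korostelev and Nussbaum (1999) found the exact minimax sup-norm error for densities. Solved for the sample size, their formula gives
$$B\nu/\Gamma^2,\tag{1.1}$$
where $B$ is the largest height of a density in the class. Gaïffas (2005) constructed bands of the corresponding width in regression.

It is also known that extra smoothness of the true function does not allow an honest band to shrink at the faster rate; see Low (1997), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011). The adaptive bands of Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) avoid this obstacle by giving up coverage on part of the class. In the sequential setting, Efromovich (1995) obtained sharp minimax mean stopping times under integrated squared error. We know of no earlier result that gives the best constant for a band at an individual density.

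To describe that constant, define
$$\rho(0)=1,\qquad \rho(t)=(\tfrac12-t^2)^{1/2}\ \ (0<t\le\tfrac12),\qquad \rho(t)=(1-t)_+\ \ (t\ge\tfrac12).$$
This function is nonincreasing, and it is continuous except at $0$. It expresses the detection boundary of Ingster (1997) and Donoho and Jin (2004): for $0<t<1$, roughly $M^{\rho(t)^2}$ out of $M$ normal means can equal $t(2\log M)^{1/2}$ without being noticed. Let $\kappa(c)$ be the supremum of $s^2$ over those $s>0$ for which some $\gamma_1,\gamma_2\in\Sigma_c$ satisfy
$$\begin{gathered}\gamma_1(0)-\gamma_2(0)\ge2,\qquad s\|\gamma_1\|_2\le1,\qquad s\|\gamma_2\|_2\le1,\\ s\|\gamma_1-\gamma_2\|_2\le\rho(s\|\gamma_1\|_2)+\rho(s\|\gamma_2\|_2).\end{gathered}\tag{1.2}$$
Set $\kappa(c)=0$ if there is no such $s$. For $f\in\mathcal F$ with $f^{(k)}$ continuous on $U$, put
$$\Theta(f)=\sup_{0\le x\le1}f(x)\,\kappa\big(f^{(k)}(x)/L\big).$$

We now define the stopping rule. Let
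$$m=4k+\lceil\ell^{1/4}\rceil,\qquad w=h/m,\qquad D=2m^2,\qquad n_0=\lceil\nu/m\rceil ,$$
and suppose that
$$\varepsilon\le1,\qquad h\le1/e,\qquad[-mh,1+mh]\subset U.\tag{1.3}$$
The *bins* are the intervals $J_i=[iw,(i+1)w)$. For integers $0\le j\le1/w$, the *window* $W_j$ is the index set $\{j-m^2,\ldots,j+m^2-1\}$. Let $M$ be the number of windows. Only bins that belong to some window are used.

From the first $n_0$ observations compute a pilot kernel estimate $\hat f_0$ with bandwidth $h^{1/2}$. Its kernel is bounded and compactly supported, with integral $1$ and vanishing moments of orders $1,\ldots,2k$. Stage $r=1,2,\ldots$ uses the $n=rn_0$ observations that follow the pilot sample. Let $N_i$ be the number of these in $J_i$, and for $g\in\mathcal F$ put
$$\lambda_i(g)=n\int_{J_i}g,\qquad \hat\lambda_i=\Big\lfloor n\int_{J_i}\hat f_0\Big\rfloor,\qquad \alpha_r=\frac{\alpha}{4mr^2}.$$
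Call $W_j$ *active* if $\hat\lambda_i\ge nw/m$ for all $i\in W_j$. For an active window let
$$\chi_j=\Big\{\sum_{i\in W_j}\frac{(N_i-\hat\lambda_i)^2}{\hat\lambda_i}\Big\}^{1/2},\qquad \Delta_j(g)=\Big\{\sum_{i\in W_j}\frac{(\lambda_i(g)-\hat\lambda_i)^2}{\hat\lambda_i}\Big\}^{1/2}.$$
For other windows set both quantities equal to $0$.

Each candidate $g$ is submitted to two tests. Define
$$R_j(g)=\#\{j':\Delta_{j'}(g)\ge\Delta_j(g)\},\qquad v_j(g)=\max_{i\in W_j}\lambda_i(g),$$
$$b_j(g)=\log\{R_j(g)(3m)^D(1+\log M)/\alpha_r\}.$$
The first test requires that, for all $j$,
$$\Big(1-\frac1m\Big)\Big\{\sum_{i\in W_j}(N_i-\lambda_i(g))^2\Big\}^{1/2}\le\{2v_j(g)b_j(g)\}^{1/2}+b_j(g).\tag{1.4}$$
For integers $0\le d<D$ and $1\le u\le\lceil\ell\rceil$, let $Y_{d,u}$ count the $j\equiv d\pmod D$ with $\chi_j>u$. Let $\mu_{d,u}(g)$ be the expectation of this count when the $\hat\lambda_i$ are held fixed and the $N_i$ are replaced by independent Poisson variables with means $\lambda_i(g)$. The second test requires that, for all $d$ and $u$,
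$$\big|Y_{d,u}^{1/2}-\mu_{d,u}(g)^{1/2}\big|\le(2\zeta)^{1/2},\qquad \zeta=\log\big(2eD\lceil\ell\rceil n^{1/2}/\alpha_r\big).\tag{1.5}$$

Let $\mathcal C_r$ be the set of $g\in\mathcal F$ that pass both tests. Stop at the first stage $r^*$ at which $\|g_1-g_2\|\le2\varepsilon$ for all $g_1,g_2\in\mathcal C_{r^*}$, and put
$$T_\varepsilon=(r^*+1)n_0,\qquad \hat f_\varepsilon(x)=\tfrac12\Big\{\sup_{g\in\mathcal C_{r^*}}g(x)+\inf_{g\in\mathcal C_{r^*}}g(x)\Big\}.\tag{1.6}$$
Take $\hat f_\varepsilon=0$ if $\mathcal C_{r^*}$ is empty. Since $\mathcal C_r$ depends on the data through finitely many integers, no question of measurability arises.

The second test limits the number of windows in which a candidate can be far from a good pilot. Those windows then have small rank $R_j(g)$, so the first test is more severe there than a Bonferroni test would be.

Several ingredients are borrowed. The counts in (1.5) are a form of the higher criticism of Donoho and Jin (2004). Bands obtained from families of local tests appear in Dümbgen (2003). Tailoring tests so that a confidence set is small at a favored parameter value goes back to Pratt (1961), and Cai, Low and Xia (2013) use benchmarks for individual functions in a problem on confidence intervals.

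**THEOREM 1.** *The procedure (1.6) has the following properties.*

(a) *Under (1.3), $T_\varepsilon\le C(1+L)\nu$ surely, where $C$ depends only on $k$ and $\alpha$, and*
$$\inf_{f\in\mathcal F}P_f\{f(x)\in\hat f_\varepsilon(x)\pm\varepsilon\ \text{ for all }0\le x\le1\}\ge1-\alpha/m\ge1-\alpha .$$

*In (b) and (c), $\varepsilon\to0$ with $k,L,U$ and $\alpha$ fixed.*

(b) *For every $f\in\mathcal F$, $\ \limsup E_fT_\varepsilon/\nu\le\|f\|/\Gamma^2$.*

(c) *If $f\in\mathcal F$ satisfies (A.2), then $T_\varepsilon/\nu\to\Theta(f)$ in probability and in mean.*

**THEOREM 2.** *Fix $k,L,U$ and $\alpha$, and let $f\in\mathcal F$ have a continuous $k$th derivative on $U$. For any family of honest procedures with stopping times $\tau_\varepsilon$, and any $0<a<\Theta(f)$,*
$$\limsup_{\varepsilon\to0}P_f\{\tau_\varepsilon\le a\nu\}\le\alpha.\tag{1.7}$$
*Hence $\liminf E_f\tau_\varepsilon/\nu\ge(1-\alpha)\Theta(f)$. One family of randomized honest procedures attains this last bound at every $f\in\mathcal F$ satisfying (A.2).*

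The competitors in Theorem 2 may be designed for the particular density $f$. The next result compares $\Theta(f)$ with the constant in (1.1).

**PROPOSITION 1.** *There is a constant $C_k$ such that, for $|c|\le1$,*
$$\frac{(1-|c|)^{1/k}}{4\Gamma^2}\le\kappa(c)\le\min\Big\{\frac1{4\Gamma^2},\ C_k(1-|c|)^{1/k}\Big\}.$$
*Moreover, $\sup_{|c|\ge\eta}\kappa(c)<\kappa(0)=1/(4\Gamma^2)$ for each $0<\eta\le1$.*

Thus under (A.2) the rule asymptotically uses at most a quarter of the sample size (1.1), even when $B$ there is replaced by the unknown $\|f\|$.

The rule of Xu and Martinsek does not require $L$. We can also dispense with it and still save a power of $\varepsilon$, since $2/(1-\delta)>5/2$.

**COROLLARY 1.** *Use (1.6) with $k=2$, $L=\log\varepsilon^{-1}$ and $U=[-mh,1+mh]$. Let $f$ be any density with a bounded second derivative in a neighborhood of $[0,1]$. For all sufficiently small $\varepsilon$, the band $\hat f_\varepsilon\pm\varepsilon$ has coverage at least $1-\alpha$ at $f$, and $T_\varepsilon\le C\varepsilon^{-5/2}(\log\varepsilon^{-1})^{5/2}$.*

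The efficiency statements are first-order asymptotics. We make no claim about efficiency at moderate $\varepsilon$ or about the cost of computing (1.6). The band is conservative, but by (1.7) its unused error probability cannot shorten sampling to first order, except on an event of probability at most $\alpha+o(1)$.

Section 2 collects the lemmas, Section 3 proves the theorems, and Section 4 treats the function $\kappa$.

## 2. Some lemmas

Lemma 1 recovers a function from its averages over bins. Lemma 2 gives the coverage, and Lemma 3 bounds the distance between two accepted candidates in terms of their ranks. The main step is Lemma 5, which controls those ranks with the help of the pilot bound in Lemma 4. Lemma 6 prepares the perturbations for Theorem 2. The letter $C$ denotes constants that may change from line to line.

For a function $\gamma$ on $[-m,m]$, let $\bar\gamma_i$ be its mean over the cell $[i/m,(i+1)/m]$, and put
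$$|\gamma|_m^2=\frac1m\sum_{-m^2\le i<m^2}\bar\gamma_i^2 .$$

**LEMMA 1.** *Let $m\ge4k$, and let $\gamma^{(k-1)}$ be Lipschitz with constant $2$ on $[-m,m]$. Then*
$$\sup_{|y|\le m-1}|\gamma(y)|\le1+C|\gamma|_m ,$$
*where $C$ depends only on $k$. If $m\to\infty$ along a sequence of such functions and $|\gamma|_m$ stays bounded, then a subsequence converges locally uniformly, together with the derivatives of order less than $k$. The $L^2$ norm of the limit is at most $\liminf|\gamma|_m$ along that subsequence.*

PROOF. Given $y$, consider the interval of length $1/2$ that starts at $\lfloor my\rfloor/m$. It contains $y$, and it contains $2k$ consecutive blocks of $\lfloor m/(4k)\rfloor\ge m/(8k)$ cells each. In every second block choose a cell with smallest $|\bar\gamma_i|$, and a point in it where $\gamma=\bar\gamma_i$. These $k$ points are at least $1/(8k)$ apart, and $|\gamma|\le(8k)^{1/2}|\gamma|_m$ at each. The interpolating polynomial of degree less than $k$ is therefore bounded by $C|\gamma|_m$ on the interval. The interpolation error is at most $2\cdot2^{-k}/k!\le1$.

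A bound on $\gamma$ and $\gamma^{(k)}$ over a compact interval also bounds the intermediate derivatives, so the Arzelà–Ascoli theorem supplies the subsequence. The step functions with values $\bar\gamma_i$ have the same limit, and Fatou's lemma gives the last assertion. □

We use the following form of Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Chapter 2]. Let the $\xi_i$ be independent, with $|\xi_i|\le1$ and $\sum E\xi_i^2\le v$. Then $\sum(\xi_i-E\xi_i)$ exceeds $(2vb)^{1/2}+b/3$ with probability at most $e^{-b}$. If also $\xi_i\ge0$, the sum is below $-(2vb)^{1/2}$ with probability at most $e^{-b}$.

**LEMMA 2.** *For every $f\in\mathcal F$ and $r\ge1$, $P_f\{f\notin\mathcal C_r\}\le2\alpha_r$.*

PROOF. Condition on the pilot sample, so that the $b_j(f)$ and $\mu_{d,u}(f)$ are constants. The unit sphere of $\mathbb R^D$ has a $1/m$-net with at most $(3m)^D$ points. Any vector $z$ has inner product at least $(1-1/m)|z|$ with one of them. For a unit vector $(c_i)_{i\in W_j}$, Bernstein's inequality applies to $\sum c_i(N_i-\lambda_i(f))$ with $v=v_j(f)$. Hence (1.4) fails in window $j$ with probability at most
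$$(3m)^De^{-b_j(f)}=\frac{\alpha_r}{R_j(f)(1+\log M)} .$$
Since $\sum_j1/R_j(f)\le\sum_{i\le M}1/i\le1+\log M$, the first test rejects $f$ with probability at most $\alpha_r$.

Windows in one residue class modulo $D$ are disjoint. If the number of observations were Poisson with mean $n$, then $Y_{d,u}$ would be a sum of independent indicators, with expectation $\mu=\mu_{d,u}(f)$. Except with probability $2e^{-\zeta}$, we would have
$$\mu-(2\mu\zeta)^{1/2}\le Y_{d,u}\le\mu+(2\mu\zeta)^{1/2}+\zeta/3,$$
which implies (1.5). A Poisson variable with mean $n$ equals $n$ with probability at least $1/(en^{1/2})$. With exactly $n$ observations, the failure probability is therefore at most $2en^{1/2}e^{-\zeta}$. Summing over $d$ and $u$ gives $\alpha_r$. □

**LEMMA 3.** *Let $g_1,g_2\in\mathcal C_r$. Put $\gamma(y)=(g_1-g_2)(jw+hy)/\varepsilon$ and $z_j(g)=\nu b_j(g)/(n\ell)$. Then*
$$|\gamma|_m\le\frac m{m-1}\sum_{p=1}^2\Big[\Big\{\frac{v_j(g_p)}{nw}\,z_j(g_p)\Big\}^{1/2}+\varepsilon m^{1/2}z_j(g_p)\Big].\tag{2.1}$$
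*Also, $v_j(g)/(nw)\le C(1+L)$ for all $g\in\mathcal F$, where $C$ depends only on $k$.*

PROOF. We have $\lambda_{j+i}(g_1)-\lambda_{j+i}(g_2)=nw\varepsilon\bar\gamma_i$, and so
$$\sum_{i\in W_j}\{\lambda_i(g_1)-\lambda_i(g_2)\}^2=2\ell\,nw\,(n/\nu)\,|\gamma|_m^2 .\tag{2.2}$$
Now (2.1) follows from (1.4) and the triangle inequality.

Since $g$ is a density, any unit subinterval of $U$ contains $k$ points, at least $1/(2k)$ apart, at which $g\le2k$. Interpolation at these points gives $g\le C(1+L)$ on $U$. □

In the next two lemmas $k,L,U,\alpha,f$ and a number $a>0$ are fixed, $\varepsilon\to0$, and $r=\lceil am\rceil$. Then, uniformly in $g$, $j$ and the data,
$$n/\nu\to a,\qquad\log M=\ell+o(\ell),\qquad b_j(g)=\log R_j(g)+o(\ell),\qquad\zeta=O(\ell).\tag{2.3}$$
In particular, the right side of (2.1) is bounded. As $|\bar\gamma_i|\le m^{1/2}|\gamma|_m$, it follows that
$$\max_i|\lambda_i(g)-\lambda_i(f)|\le Cnw\,\varepsilon m^{1/2}\qquad\text{whenever }f,g\in\mathcal C_r .\tag{2.4}$$

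**LEMMA 4.** *If $f\in\mathcal F$ satisfies (A.2), there is a constant $C$ such that, with probability tending to $1$,*
$$\max_i|\hat\lambda_i-\lambda_i(f)|\le Cnw\,\varepsilon m^{1/2}h^{1/4}.\tag{2.5}$$

PROOF. The variable $w^{-1}\int_{J_i}\hat f_0$ is an average of $n_0$ independent terms, each with bound and second moment $O(h^{-1/2})$. There are $e^{O(\ell)}$ bins, and $\ell/(n_0h^{1/2})\le m\varepsilon^2h^{1/2}\to0$. By Bernstein's inequality, with probability tending to $1$, all these averages are within $C\varepsilon m^{1/2}h^{1/4}$ of their means.

By Taylor's formula the bias is $O(h^{(2k+1)/2})=O(\varepsilon h^{1/2})$. Rounding contributes at most $1/(nw)=O(m\varepsilon^2)$. Both are of smaller order. □

**LEMMA 5.** *Fix $t>0$. On the event that $f\in\mathcal C_r$ and (2.5) holds, every $g\in\mathcal C_r$ satisfies*
$$\#\{j:\Delta_j(g)\ge t(2\ell)^{1/2}\}\le\exp\{\rho(t)^2\ell+o(\ell)\},$$
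*where $o(\ell)$ depends neither on $g$ nor on the data.*

PROOF. Write $x\preceq y$ for $x\le e^{o(\ell)}y$, with this same uniformity. Let $Z$ be standard normal in $\mathbb R^D$, let $e_1$ be the first unit vector, and put
$$G(\Delta,u)=P\{|Z+\Delta e_1|>u\}.$$
This is nondecreasing in $\Delta\ge0$.

We first approximate $\mu_{d,u}(g)$. In an active window, (2.4) and (2.5) give
$$\lambda_i(g)/\hat\lambda_i=1+O(\varepsilon m^{3/2}),\qquad\lambda_i(g)^{-1/2}=O(\varepsilon m).$$
Let $N_i'$ be Poisson with mean $\lambda_i(g)$. By the Berry–Esseen theorem, the distribution function of $(N_i'-\hat\lambda_i)/\hat\lambda_i^{1/2}$ is uniformly within $O(\varepsilon m^{3/2})$ of the normal one with mean $(\lambda_i(g)-\hat\lambda_i)/\hat\lambda_i^{1/2}$ and variance $1$.

Replace the $D$ independent coordinates of a window by these normal variables, one at a time. The sections of a ball are intervals, so each replacement changes the probability of the ball by $O(\varepsilon m^{3/2})$. Because $\varepsilon\le Lh$, we have $MD\varepsilon m^{3/2}\preceq1$. Therefore
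$$\Big|\mu_{d,u}(g)-\sum_{j\equiv d,\ \mathrm{active}}G(\Delta_j(g),u)\Big|\preceq1 .\tag{2.6}$$
This holds in particular for $g=f$.

By (2.5), $\Delta_j(f)^2\preceq h^{1/2}$. For $0\le\Delta\le1$, a change of measure, symmetry and the Cauchy–Schwarz inequality give
$$G(\Delta,u)=e^{-\Delta^2/2}E[\cosh(\Delta Z_1);|Z|>u]\le G(0,u)+C\Delta^2G(0,u)^{1/2}.$$
Put $H=1+\{MG(0,u)\}^{1/2}$, and let $M_d$ be the number of active windows in class $d$. Since $Mh^{1/2}\preceq M^{1/2}$, (2.6) yields
$$\mu_{d,u}(f)-M_dG(0,u)\preceq H,\qquad\text{and hence}\qquad\mu_{d,u}(f)^{1/2}\preceq H .$$
Both $f$ and $g$ satisfy (1.5), so $\mu_{d,u}(g)^{1/2}\le\mu_{d,u}(f)^{1/2}+2(2\zeta)^{1/2}$. Thus $\mu_{d,u}(g)-\mu_{d,u}(f)\preceq H$. Using (2.6) again and summing over $d$, we obtain
$$\sum_{j\ \mathrm{active}}\{G(\Delta_j(g),u)-G(0,u)\}\preceq H .\tag{2.7}$$
Every term of this sum is nonnegative.

Take $z=\min(2t,1)$ and $u=\lceil z(2\ell)^{1/2}\rceil$. The net used in Lemma 2 shows that
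$$G(0,u)\le(3m)^D\exp\{-(1-1/m)^2u^2/2\}\preceq e^{-z^2\ell},$$
so $H\preceq e^{(1-z^2)\ell/2}$. If $\Delta_j(g)\ge t(2\ell)^{1/2}$, then window $j$ is active and
$$G(\Delta_j(g),u)\ge P\{Z_1>u-t(2\ell)^{1/2}\}\ge\exp\{-(z-t)_+^2\ell-o(\ell)\}.$$
Since $(z-t)_+<z$, a lower bound of the same form holds after $G(0,u)$ is subtracted. The lemma now follows from (2.7) and the identity $(z-t)_+^2+(1-z^2)/2=\rho(t)^2$. □

**LEMMA 6.** (a) *There is a constant $C$, depending only on $k$, such that for $\gamma\in\Sigma_c$ and $A>0$,*
$$\sup_y|\gamma(y)|\le(1-|c|)A^k+CA^{-1/2}\|\gamma\|_2 .$$
*In particular, $\Gamma>0$ and $\Sigma_1=\Sigma_{-1}=\{0\}$.*

(b) *If $s>0$ and $s^2<\kappa(c)$, then all inequalities in (1.2) hold strictly for some compactly supported $\gamma_1,\gamma_2\in\Sigma_c$ with $\int\gamma_p=0$ and $\operatorname{ess\,sup}|\gamma_p^{(k)}+c|<1$.*

PROOF. (a) By a change of sign and a translation, it is enough to take $c\ge0$ and to bound $|\gamma(0)|$. Since $\gamma^{(k)}\le1-c$, for $y>0$ we have
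$$\sum_{i=0}^k(-1)^{k-i}\binom ki\gamma(x+iy)\le(1-c)y^k .$$
The coefficient of $\gamma(0)$ is $1$ when $x=-ky$, and it is $-k$ when $x=-(k-1)y$. Hence
$$|\gamma(0)|\le(1-c)y^k+2^k\sum_{0<|i|\le k}|\gamma(iy)|.$$
Average over $0<y<A$ and apply the Cauchy–Schwarz inequality.

(b) By (a), $|c|<1$. Take a pair satisfying (1.2) at some $s'>s$. As $\rho$ is nonincreasing, the inequalities involving $s$ are strict at $s$. By (a) and the bound on $\gamma_p^{(k)}$, all derivatives of $\gamma_p$ up to order $k$ are bounded. Fix a smooth compactly supported $\phi$ with $0\le\phi\le1$ and $\phi(0)=1$. Apply three linear operations to both functions.

First replace $\gamma(y)$ by $(1+\eta)\gamma(y/(1+2\eta))$. This makes $\gamma_1(0)-\gamma_2(0)>2$. It multiplies the values of the $k$th derivative by a factor less than $1$, so now $\operatorname{ess\,sup}|\gamma^{(k)}+c|<1$.

Next multiply by $\phi(y/A)$. The $k$th derivative becomes $\phi(y/A)\gamma^{(k)}(y)+O(1/A)$, so the strict bound survives for large $A$.

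Finally subtract $S^{-1}\phi(y/S)\int\gamma/\int\phi$. For large $S$ this has an arbitrarily small effect on $\gamma(0)$ and $\gamma^{(k)}$.

Each operation can be made arbitrarily small in $L^2$, and each leaves the zero function unchanged. Since $\rho$ is continuous away from $0$, the strict inequalities persist. □

## 3. Proofs of the theorems

PROOF OF THEOREM 1. For (a), let the constants depend only on $k$ and $\alpha$. Take $r=\lceil A(1+L)m\rceil$ with $A\ge1$, so that $n/\nu\ge A(1+L)$. By (1.3),
$$\ell\ge1,\qquad L\le e^{k\ell},\qquad\varepsilon m^{1/2}=Le^{-k\ell}m^{1/2}\le CL.$$
Also $b_j(g)\le C(\ell+\log r)\le C\ell(1+\log A)$. The right side of (2.1) is therefore at most $C\{(1+\log A)/A\}^{1/2}$. For a large enough constant $A$, Lemma 1 gives $\|g_1-g_2\|\le2\varepsilon$ for all $g_1,g_2\in\mathcal C_r$, whatever the data. Since $m\le C\nu$, we obtain $T_\varepsilon\le(r+1)n_0\le C(1+L)\nu$.

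If $f$ belongs to every $\mathcal C_r$, then $\|\hat f_\varepsilon-f\|\le\varepsilon$. By Lemma 2 the contrary event has probability at most $2\sum_r\alpha_r\le\alpha/m$. This proves (a).

We treat the upper bounds in (b) and (c) together. Fix $a>\|f\|/\Gamma^2$ in case (b), and $a>\Theta(f)$ in case (c). Let $r=\lceil am\rceil$. Let $\Omega$ be the event $\{f\in\mathcal C_r\}$, intersected in case (c) with the event (2.5). Then $P_f(\Omega)\to1$. We claim that, for all small $\varepsilon$, the set $\mathcal C_r$ has diameter at most $2\varepsilon$ on $\Omega$.

Suppose not. Then along a sequence $\varepsilon\to0$ there are outcomes in $\Omega$, candidates $g_1,g_2\in\mathcal C_r$ and points $x_\varepsilon\in[0,1]$ with $g_1(x_\varepsilon)-g_2(x_\varepsilon)>2\varepsilon$. Let $j=\lfloor x_\varepsilon/w\rfloor$ and
$$\gamma_{p,\varepsilon}(y)=(g_p-f)(jw+hy)/\varepsilon,\qquad|y|\le m .$$
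By Lemma 3, $|\gamma_{p,\varepsilon}|_m$ is bounded. Using Lemma 1, pass to a subsequence along which
$$x_\varepsilon\to x,\qquad\gamma_{p,\varepsilon}\to\gamma_p,\qquad\{\ell^{-1}\log R_j(g_p)\}^{1/2}\to\theta_p\in[0,1].$$
Since $0\le(x_\varepsilon-jw)/h<1/m$, we have $\gamma_1(0)-\gamma_2(0)\ge2$. By (2.4), $v_j(g)/(nw)\to f(x)$ for $g=g_1,g_2,f$. Apply (2.1) to the pairs $(g_1,g_2)$ and $(g_p,f)$, and use (2.3). In the limit,
$$a^{1/2}\|\gamma_1-\gamma_2\|_2\le f(x)^{1/2}(\theta_1+\theta_2),\qquad a^{1/2}\|\gamma_p\|_2\le f(x)^{1/2}(\theta_p+1).\tag{3.1}$$
The function $(\gamma_1-\gamma_2)/2$ belongs to $\Sigma_0$ and is at least $1$ at the origin. Hence $a\Gamma^2\le f(x)$. In case (b) this is a contradiction.

In case (c) it shows that $f(x)>0$. Put $s=\{a/f(x)\}^{1/2}$ and $c=f^{(k)}(x)/L$. Since
$$|\gamma_{p,\varepsilon}^{(k)}(y)+f^{(k)}(jw+hy)/L|\le1\quad\text{a.e.},$$
the limits $\gamma_p$ belong to $\Sigma_c$. By (2.5), $\hat\lambda_i/(nw)\to f(x)$ uniformly over $i\in W_j$, the window is eventually active, and $\Delta_j(f)\to0$. It follows from (2.2) that
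$$\Delta_j(g_p)/(2\ell)^{1/2}=s|\gamma_{p,\varepsilon}|_m+o(1).$$

Suppose that $\gamma_p\ne0$ and $0<t<s\|\gamma_p\|_2$. Then eventually $\Delta_j(g_p)\ge t(2\ell)^{1/2}$, so the count in Lemma 5 bounds $R_j(g_p)$. Thus $\theta_p\le\rho(t)$. Letting $t$ increase gives
$$\theta_p\le\rho(s\|\gamma_p\|_2).$$
This also holds when $\gamma_p=0$, because $\rho(0)=1$. Since $\rho$ vanishes beyond $1$, the second part of (3.1) now forces $s\|\gamma_p\|_2\le1$. The first part gives the remaining inequality in (1.2). Hence $a\le f(x)\kappa(c)\le\Theta(f)$, a contradiction. The claim is proved.

It follows that $P_f\{T_\varepsilon\le(r+1)n_0\}\to1$, and $(r+1)n_0/\nu\to a$. Since $T_\varepsilon/\nu$ is bounded by (a), this proves (b) and the upper half of (c).

For the lower half, note that the error probability $\alpha/m$ tends to $0$. The procedure is therefore eventually honest at any prescribed error level $\alpha'>0$. Inequality (1.7), whose proof below does not use Theorem 1, gives $P_f\{T_\varepsilon\le a\nu\}\to0$ for $0<a<\Theta(f)$. Boundedness turns convergence in probability into convergence in mean. □

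PROOF OF COROLLARY 1. Here $L\to\infty$ and $mh\to0$. For small $\varepsilon$, therefore, (1.3) holds and $f\in\mathcal F$. Apply Theorem 1(a), whose constant does not depend on $L$ or $U$. □

PROOF OF THEOREM 2. We add sparse random perturbations to $f$. They will be too few to be detected, but numerous enough that any band misses one of them.

Choose $x\in[0,1]$ and $a'$ with $a<a'<f(x)\kappa(c)$, where $c=f^{(k)}(x)/L$. Put $s=\{a'/f(x)\}^{1/2}$. Take $\gamma_1,\gamma_2$ from Lemma 6(b), with supports in $(-A,A)$, and put $t_p=s\|\gamma_p\|_2<1$. Choose $0<\theta_p<\rho(t_p)$ with $\theta_1+\theta_2>s\|\gamma_1-\gamma_2\|_2$. Set
$$\gamma_0=0,\qquad\gamma_*=\frac{\theta_2\gamma_1+\theta_1\gamma_2}{\theta_1+\theta_2}.$$
Then
$$s\|\gamma_p-\gamma_*\|_2<\theta_p,\qquad p=1,2.\tag{3.2}$$

In a subinterval of $[0,1]$ of length $1/\ell$ containing $x$, place $e^{\ell+o(\ell)}$ disjoint intervals $V_j$ of length $2Ah$, with centers $x_j$. Let the labels $\sigma_j\in\{0,1,2\}$ be independent, with
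$$P(\sigma_j=p)=\pi_p=\exp\{-(1-\theta_p^2)\ell\},\qquad p=1,2.$$
These probabilities tend to $0$. By Lemma 6(b) and the continuity of $f^{(k)}$, for small $\varepsilon$ every function
$$f_\sigma=f+\varepsilon\sum_j\gamma_{\sigma_j}\big((\cdot-x_j)/h\big)$$
is a density in $\mathcal F$. Let $\bar P$ be the joint law of $\sigma$ and observations from $f_\sigma$.

Let $N$ be an independent Poisson variable with mean $a'\nu$. In what follows, the data are $N,X_1,\ldots,X_N$ and the randomization of the procedure. The likelihood of $\sigma$ factors over the point patterns in the $V_j$. These patterns are independent under both $P_f$ and $\bar P$.

For $p\in\{0,1,2,*\}$, let $Q_{jp}$ be the law of the Poisson process on $V_j$ with intensity $a'\nu f_{jp}$, where $f_{jp}=f+\varepsilon\gamma_p((\cdot-x_j)/h)$. For any two indices $p,p'$, the function $\xi=f_{jp}/f_{jp'}-1$ satisfies, uniformly in $j$,
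$$\sup_{V_j}|\xi|=O(\varepsilon),\qquad a'\nu\int_{V_j}\xi^2f_{jp'}=2\ell s^2\|\gamma_p-\gamma_{p'}\|_2^2+o(\ell).\tag{3.3}$$

*The perturbations cannot be detected.* This step is a Hellinger calculation of the kind used for sparse mixtures by Cai and Wu (2014). Let $\Lambda_p=dQ_{jp}/dQ_{j0}$, and take expectations under $Q_{j0}$. For $1\le q\le2$, the exponential formula for Poisson processes and (3.3) with $p'=0$ give
$$E\Lambda_p^q=\exp\Big[a'\nu\int_{V_j}\{(1+\xi)^q-1-q\xi\}f\Big]=\exp\{q(q-1)t_p^2\ell+o(\ell)\}.$$
Put $\omega(y)=\min(y^2,|y|)$. Then $(\sqrt{1+y}-1)^2\le\omega(y)\le|y|^q$ for $y\ge-1$, and $\omega(y_1+y_2)\le4\omega(y_1)+4\omega(y_2)$. The squared Hellinger distance between the laws of pattern $j$ under $P_f$ and $\bar P$ is therefore at most
$$4\sum_{p=1}^2E\,\omega\big(\pi_p(\Lambda_p-1)\big).$$
If $\gamma_p=0$, the $p$th expectation vanishes. Otherwise take $q=\min(2,1/t_p)$ and bound it by $2\pi_p^qE\Lambda_p^q$. The sum of these bounds over $j$ is
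$$\exp\big[\{1-q(1-\theta_p^2)+q(q-1)t_p^2\}\ell+o(\ell)\big]=\exp\big[q\{\theta_p^2-\rho(t_p)^2\}\ell+o(\ell)\big]\to0 .$$
Squared Hellinger distance is subadditive for product measures. Hence the total variation distance between the laws of the data under $P_f$ and $\bar P$ tends to $0$.

*No band covers the perturbed density.* Since $\gamma_1(0)-\gamma_2(0)>2$, an estimate can be within $\varepsilon$ of at most one of $f_{j1}(x_j)$ and $f_{j2}(x_j)$. The labels are independent given the data. For any estimate based on the data, the posterior probability of covering $f_\sigma$ is thus at most
$$\prod_j\Big\{1-\min_{p=1,2}\bar P(\sigma_j=p\mid\text{pattern }j)\Big\}.$$
The expectation of this product is $\prod_j(1-I_j)$, where $I_j=\int\min(\pi_1\,dQ_{j1},\pi_2\,dQ_{j2})$.

By (3.3), under $Q_{j*}$ the variable $\log(dQ_{jp}/dQ_{j*})$ has mean $-\ell s^2\|\gamma_p-\gamma_*\|_2^2+o(\ell)$ and variance $O(\ell)$. The mean of a minimum of two variables is at least the smaller mean minus the two standard deviations. Jensen's inequality under $Q_{j*}$ therefore gives
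$$\log I_j\ge E_{Q_{j*}}\min_{p=1,2}\log\Big(\pi_p\frac{dQ_{jp}}{dQ_{j*}}\Big)\ge-\ell+\ell\min_{p=1,2}\{\theta_p^2-s^2\|\gamma_p-\gamma_*\|_2^2\}-o(\ell).$$
By (3.2), $\sum_jI_j\to\infty$. So the coverage probability under $\bar P$ tends to $0$, uniformly over estimates based on the data.

*Conclusion.* The event $\{\tau_\varepsilon\le N\}$ is determined by the data, and so is the reported band on this event. Honesty and the last step give $\bar P\{\tau_\varepsilon\le N\}\le\alpha+o(1)$. By the total variation bound, the same inequality holds under $P_f$. Since $P\{N<a\nu\}\to0$, (1.7) follows. The bound on $E_f\tau_\varepsilon$ follows by letting $a$ increase to $\Theta(f)$; it is trivial if $\Theta(f)=0$.

For the final assertion, stop at once with probability $\alpha(1-1/m)$ and report any band, and otherwise use (1.6). This procedure is honest by Theorem 1(a). Under (A.2), Theorem 1(c) shows that its expected sample size divided by $\nu$ tends to $(1-\alpha)\Theta(f)$. □

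## 4. The limiting constant

PROOF OF PROPOSITION 1. We have $\rho(t)\le1-t$ on $[0,1]$. Hence (1.2) implies
$$\|\gamma_1\|_2+\|\gamma_2\|_2+\|\gamma_1-\gamma_2\|_2\le2/s.\tag{4.1}$$
The left side is at least $2\|\gamma_1-\gamma_2\|_2\ge4\Gamma$, so $\kappa(c)\le1/(4\Gamma^2)$.

By Lemma 6(a), $\kappa(\pm1)=0$. Let $|c|<1$. One of the two functions in (1.2) has $|\gamma_p(0)|\ge1$. Lemma 6(a) with $A^k=1/\{2(1-|c|)\}$ then gives $s^2\le\|\gamma_p\|_2^{-2}\le C_k(1-|c|)^{1/k}$.

For the lower bound, take $\psi\in\Sigma_0$ with $\psi(0)\ge1$, and put
$$\gamma_1(y)=-\gamma_2(y)=\psi\big((1-|c|)^{1/k}y\big).$$
This pair lies in $\Sigma_c$ and satisfies (1.2) with $s=1/(2\|\gamma_1\|_2)$. Let $\|\psi\|_2$ decrease to $\Gamma$.

It remains to show that $c_i\to c$ and $\kappa(c_i)\to1/(4\Gamma^2)$ together force $c=0$. Nearly extremal pairs for the $c_i$ are bounded in $L^2$, and hence uniformly bounded by Lemma 6(a). By the Arzelà–Ascoli theorem and Fatou's lemma, they have limits $\gamma_1,\gamma_2\in\Sigma_c$ along a subsequence, which satisfy $\gamma_1(0)-\gamma_2(0)\ge2$ and (4.1) with right side $4\Gamma$. Thus $\psi=(\gamma_1-\gamma_2)/2$ attains the infimum $\Gamma$, and equality holds in the triangle inequality. Consequently $\gamma_1=b\psi$ for some $0\le b\le2$.

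We claim that $\psi^{(k)}\in\{-1,0,1\}$ a.e. Let $J$ be a compact interval not containing $0$. Let $S\subset J$ be a set of positive measure on which $|\psi^{(k)}|$ is bounded away from $1$. Take any bounded $v$ that vanishes off $S$ and is orthogonal to the polynomials of degree less than $k$. Its $k$-fold integral $V$ from $-\infty$ vanishes off $J$. For small $t$, the functions $\psi\pm tV$ belong to $\Sigma_0$ and agree with $\psi$ at $0$. Minimality gives $\int\psi V=0$.

If $\Psi^{(k)}=\psi$, integration by parts gives $\int\Psi v=0$ for all such $v$. So $\Psi$ agrees a.e. on $S$ with a polynomial of degree less than $k$. The derivative of a locally Lipschitz function vanishes a.e. on its zero set. Using this fact $2k$ times gives $\psi^{(k)}=0$ a.e. on $S$, and the claim follows.

Both values $1$ and $-1$ are taken on sets of positive measure, since otherwise $\psi$ would belong to $\Sigma_1\cup\Sigma_{-1}=\{0\}$. Where $\psi^{(k)}=1$, the constraints on $\gamma_1$ and $\gamma_2$ force $\gamma_1^{(k)}=1-c$, so $b=1-c$. Where $\psi^{(k)}=-1$, they force $\gamma_1^{(k)}=-1-c$, so $b=1+c$. Hence $c=0$. □

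Suppose that $f\in\mathcal F$ satisfies (A.2) and $\|f\|>0$. By Proposition 1 and compactness, the ratio of $\Theta(f)$ to $\|f\|/\Gamma^2$ equals $1/4$ if $f^{(k)}$ vanishes at some maximizer of $f$ on $[0,1]$, and it is strictly smaller otherwise. For $k=2$, the second alternative covers the standard normal density, which Xu and Martinsek used in their simulations. If $f$ is a polynomial of degree exactly $k$ on $U$, the ratio is of exact order $(1-|f^{(k)}|/L)^{1/k}$. It therefore tends to $0$ as $L$ decreases to $|f^{(k)}|$.
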